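# Sparse Hypergraph Community Detection from a Single Counting Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about a random hypergraph is whether the presence of communities can be detected from one sample. For the sparse two-block *stochastic block model*, Zhang et al. 2022 and Yuan et al. 2022 showed that above the Kesten-Stigum threshold the model is asymptotically orthogonal to the Erdős-Rényi hypergraph of the same density. Their proofs use transfer matrices, high factorial moments and a limit law for the number of loose cycles. In this paper, we give a short proof that needs none of these and quotes nothing beyond Chebyshev's inequality. We follow a remark of Mossel et al. 2015 that two moments suffice for graphs, and we obtain both moments, in both models, by counting the vertices in part of a loose cycle. The same estimate gives consistent estimators for the model parameters. We also discuss the threshold itself, where orthogonality still holds.

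## 1 Introduction

Community detection looks for groups of vertices that interact more among themselves than with the rest of a network. When an interaction may involve more than two vertices, the network is a *hypergraph*. The usual test case is the *stochastic block model* (SBM) of Holland et al. [9], together with its hypergraph version (HSBM) [6]. We first recall the model and earlier work, and then state the results.

### 1.1 The hypergraph stochastic block model

Fix an integer $d\ge2$. A *$d$-uniform hypergraph* $H=([n],\mathcal E)$ has a set $\mathcal E$ of $d$-element subsets of $[n]=\{1,\dots,n\}$, called *hyperedges*. The model $\mathcal H_d(n,p_n,q_n)$ is sampled in two steps:

- The vertices receive independent uniform spins $\sigma_i\in\{+1,-1\}$. A set of vertices is *monochromatic* if all its spins agree.
- Given the spins, each $d$-set independently becomes a hyperedge, with probability $p_n$ if it is monochromatic and $q_n$ if it is not.

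Only $H$ is observed. When $p_n=q_n$ the spins play no role, and we get the Erdős-Rényi model $\mathcal H_d(n,p_n)$.

Let $k\ge3$ and $m=k(d-1)$. A list $v_0,\dots,v_{m-1}$ of distinct vertices, with $v_m:=v_0$, defines the *loose $k$-cycle*

$$C=\{e_1,\dots,e_k\},\qquad e_i=\{v_{(i-1)(d-1)},\dots,v_{i(d-1)}\}.$$

Cyclically consecutive hyperedges share one vertex, and other pairs are disjoint. We write $X_k$ for the number of loose $k$-cycles contained in $\mathcal E$.

For sparse graphs, Decelle et al. [3] predicted a phase transition at the Kesten-Stigum threshold. Mossel et al. [11] proved orthogonality above it by counting cycles. For hypergraphs, the threshold was predicted by Angelini et al. [1]. Yuan et al. [15] proved orthogonality through a normal limit for $X_k$, and Zhang et al. [16] argued through a Poisson limit. Mossel, Sly and Sohn [12] study testing in general planted factor graphs. Recovering the spins above the threshold is a separate problem, solved by much longer spectral arguments in [13, 14] and, for non-uniform hypergraphs, in [4].

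### 1.2 Main results

As in [16], fix constants $a>b>0$ and set

$$p_n:=\frac{a}{\binom n{d-1}},\quad q_n:=\frac{b}{\binom n{d-1}},\quad \alpha:=(d-1)\frac{a+(2^{d-1}-1)b}{2^{d-1}},\quad \beta:=(d-1)\frac{a-b}{2^{d-1}}.$$

We also write

$$\delta_n:=\frac{p_n-q_n}{2^{d-1}}=\frac{\beta}{(d-1)\binom n{d-1}},\qquad \bar p_n:=q_n+\delta_n=\frac{\alpha}{(d-1)\binom n{d-1}}.\tag{1}$$

Let $\mathbb P_n$ be the law of $\mathcal H_d(n,p_n,q_n)$, and let $\tilde{\mathbb P}_n$ be the law of $\mathcal H_d(n,\bar p_n)$, which has the same average degree. They are *asymptotically orthogonal* if some events $A_n$ satisfy $\mathbb P_n(A_n)\to0$ and $\tilde{\mathbb P}_n(A_n)\to1$. Throughout, $n$ is sufficiently large.

**Theorem 1.1** ([15, 16]). *For all $d\ge2$ and $a>b>0$ with $\beta^2>\alpha$, the laws $\mathbb P_n$ and $\tilde{\mathbb P}_n$ are asymptotically orthogonal.*

**Theorem 1.2** (cf. [15, 16]). *Suppose $\beta^2>\alpha$. Put $\zeta_n=\lfloor\log^{1/4}n\rfloor$ and*

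$$\hat\alpha_n:=\frac{d(d-1)|\mathcal E|}{n},\qquad \hat\beta_n:=\max\{2\zeta_nX_{\zeta_n}-\hat\alpha_n^{\zeta_n},\,0\}^{1/\zeta_n}.$$

*Then, in probability under $\mathbb P_n$,*

$$\hat a_n:=\frac{\hat\alpha_n+(2^{d-1}-1)\hat\beta_n}{d-1}\to a,\qquad \hat b_n:=\frac{\hat\alpha_n-\hat\beta_n}{d-1}\to b.$$

Theorem 1.1 is the main theorem of [16], unchanged. Theorem 1.2 makes two necessary corrections to the statement printed there. First, [16] takes $\hat\alpha_n=d|\mathcal E|/\binom n{d-1}$, which agrees with ours for $d=2$ but tends to $0$ for $d\ge3$. Second, we state the hypothesis $\beta^2>\alpha$. It is used in the proof in [16], and for $d=2$ no consistent estimator exists below the threshold [11].

Our contribution is the proof. The proofs in [15, 16] find the probability of a cycle by diagonalising a transfer matrix. They then estimate high factorial moments under each of the two laws and invoke a limit theorem. The shortest earlier argument we know of is for $d=2$, where Mossel et al. remark that only two moments are needed [11, Section 3]. Even in that form, their argument has three separate inputs: a binomial parity calculation for the mean, a quoted estimate for overlapping cycles, and a quoted result for the Erdős-Rényi model. As noted in [16], the binomial calculation does not carry over to hypergraphs.

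Here one vertex count, Lemma 3.1, gives the mean and controls the overlaps, for every $d$ and for both laws at once. The statistic and the final Chebyshev step are those of [11, 15, 16]. The expansion in (3) is the random-cluster expansion of Fortuin and Kasteleyn [5]. Sorting pairs of subgraphs by their intersection is standard in random graph theory [10, Chapter 3].

Section 2 states the moment estimate and deduces both theorems. Section 3 proves the estimate. Section 4, which the main results do not use, treats the case $\beta^2=\alpha$ and the Poisson approximation. Section 5 concludes.

## 2 The mean and variance of loose cycle counts

**Theorem 2.1.** *Let $a\ge b>0$, $H\sim\mathcal H_d(n,p_n,q_n)$ and $3\le k\le\log^{1/4}n$. Then, uniformly in $k$,*

$$\mathbb EX_k=\frac{\alpha^k+\beta^k}{2k}+o(1),\qquad \operatorname{Var}X_k\le\mathbb EX_k+o(1).$$

Since $a=b$ is allowed, this also covers $\tilde{\mathbb P}_n$. Replacing both $a$ and $b$ by $\alpha/(d-1)$ gives that law, and turns $(\alpha,\beta)$ into $(\alpha,0)$.

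*Proof of Theorem 1.1.* We have $\beta^2>\alpha>\beta>0$, so $\beta>1$. Take $k=\zeta_n\to\infty$ and

$$T_n:=\frac{2kX_k-\alpha^k}{\beta^k}.$$

By Theorem 2.1, the mean of $T_n$ tends to $1$ under $\mathbb P_n$ and to $0$ under $\tilde{\mathbb P}_n$. Under either law its variance is $O\big(k(\alpha/\beta^2)^k\big)\to0$. Chebyshev's inequality gives

$$T_n\to1\ \text{ in }\mathbb P_n\text{-probability},\qquad T_n\to0\ \text{ in }\tilde{\mathbb P}_n\text{-probability}.\tag{2}$$

The events $A_n=\{T_n\le1/2\}$ are as required. $\square$

*Proof of Theorem 1.2.* Each $d$-set is a hyperedge with probability $\bar p_n$, so (1) gives $\mathbb E\hat\alpha_n=\alpha(n-d+1)/n$. Disjoint $d$-sets appear independently. There are $O(n^{2d-1})$ pairs of distinct intersecting $d$-sets, and each pair appears with probability at most $p_n^2$. Hence

$$\operatorname{Var}|\mathcal E|\le\mathbb E|\mathcal E|+O(n^{2d-1}p_n^2)=O(n).$$

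Therefore $|\hat\alpha_n-\alpha|\le n^{-1/3}$ with probability tending to $1$. On this event, with $k=\zeta_n$,

$$|\hat\alpha_n^k-\alpha^k|\le k(\alpha+1)^kn^{-1/3}\to0.$$

By (2), $(2kX_k-\hat\alpha_n^k)/\beta^k\to1$ in probability, and so $\hat\beta_n\to\beta$ in probability. The claim follows from $\alpha+(2^{d-1}-1)\beta=(d-1)a$ and $\alpha-\beta=(d-1)b$. $\square$

## 3 The building block for Theorem 2.1

A whole loose cycle has exactly $d-1$ vertices per hyperedge. Any nonempty proper part of it has one extra vertex for each connected piece.

**Lemma 3.1.** *Let $S$ consist of $j$ hyperedges of a loose $k$-cycle.*

*(1) If $0<j<k$, then $S$ covers at least $(d-1)j+1$ vertices.*

*(2) The probability that every hyperedge of $S$ is monochromatic is $2^{-(d-1)j}$ if $j<k$, and twice that if $j=k$.*

*Proof.* Suppose $S$ covers $v$ vertices and has $c$ connected components. If $j<k$, each component is a run of $\ell<k$ consecutive hyperedges, which covers $(d-1)\ell+1$ vertices. Thus $v=(d-1)j+c$, which gives (1). If $j=k$, then $v=(d-1)k$ and $c=1$. The event in (2) says that the spin is constant on each component, so its probability is $2^{c-v}$. $\square$

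*Proof of Theorem 2.1.* Write $X_k=\sum_CI_C$, where $C$ ranges over the loose $k$-cycles on $[n]$ and $I_C$ is the indicator of $C\subseteq\mathcal E$. Recall that $m=k(d-1)$. Every factor of size $e^{O(k\log k)}$ is $n^{o(1)}$.

*The mean.* Let $M_e$ be the indicator that $e$ is monochromatic. Expanding the product and applying Lemma 3.1(2),

$$\mathbb EI_C=\mathbb E\prod_{e\in C}\big(q_n+(p_n-q_n)M_e\big)=\delta_n^k+\sum_{S\subseteq C}q_n^{k-|S|}\delta_n^{|S|}=\delta_n^k+\bar p_n^{\,k}.\tag{3}$$

There are $[n]_m:=n(n-1)\cdots(n-m+1)$ lists of $m$ distinct vertices. Each cycle comes from $2k((d-2)!)^k$ of them: we choose a first hyperedge, a direction, and an order for the $d-2$ unshared vertices of each hyperedge. By (1) and (3),

$$\mathbb EX_k=\frac{[n]_m}{([n]_{d-1})^k}\cdot\frac{\alpha^k+\beta^k}{2k}.$$

The first factor lies in $[1-m^2/n,\,1]$, and $m^2(\alpha^k+\beta^k)/n\to0$. This proves the first claim.

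*The variance.* We have $\operatorname{Var}X_k=\sum_{C,C'}\operatorname{Cov}(I_C,I_{C'})$. The terms with $C=C'$ sum to at most $\mathbb EX_k$. Vertex-disjoint cycles involve disjoint sets of spins and of hyperedges, so their indicators are independent.

Any other pair shares $j$ hyperedges for some $0\le j<k$, and at least $s:=(d-1)j+1$ vertices. For $j=0$ this holds because the cycles meet, and for $j>0$ it is Lemma 3.1(1). To produce such a pair, choose a list for $C$, choose $s$ positions in a list for $C'$, fill them with vertices of $C$, and fill the remaining positions. The number of pairs is therefore at most

$$n^m\cdot2^m\cdot m^s\cdot n^{m-s}\le(2m)^m\,n^{(d-1)(2k-j)-1}.$$

Each pair has $2k-j$ hyperedges in total, so $\operatorname{Cov}(I_C,I_{C'})\le\mathbb E[I_CI_{C'}]\le p_n^{2k-j}$. Since $n^{d-1}p_n$ is bounded, all these pairs together contribute at most

$$\frac{(2m)^m}{n}\sum_{j=0}^{k-1}(n^{d-1}p_n)^{2k-j}\le\frac{e^{O(k\log k)}}{n}\to0.\tag{4}$$

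This proves the second claim. $\square$

## 4 Discussion on the critical case and the Poisson approximation

For graphs, Mossel, Sly and Sohn [12] point out that short cycles distinguish the two models even at the threshold, using their Poisson limits. Our estimate gives this for every $d$, again without a limit law.

**Proposition 4.1.** *The laws $\mathbb P_n$ and $\tilde{\mathbb P}_n$ are also asymptotically orthogonal when $\beta^2=\alpha$.*

*Proof.* Fix $L\ge3$, and put $W=\sum_{k=3}^L\beta^{-k}X_k$ and $h_L=\sum_{k=3}^L\frac1{2k}$.

Let $3\le k'<k\le L$. If a $k$-cycle and a $k'$-cycle meet and share $j$ hyperedges, then $j<k$, so as before they share at least $(d-1)j+1$ vertices. There are $O(n^{(d-1)(k+k'-j)-1})$ such pairs, and each appears with probability at most $p_n^{k+k'-j}$. Hence $\operatorname{Cov}(X_k,X_{k'})\le O(1/n)$ under either law.

By Theorem 2.1, the two means of $W$ differ by $h_L+o(1)$. Since $\beta<\alpha=\beta^2$, both variances are at most

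$$\sum_{k=3}^L\frac{\alpha^k+\beta^k}{2k\beta^{2k}}+o(1)\le2h_L+o(1).$$

The test that compares $W$ with the midpoint of its two means therefore errs with probability at most $8/h_L+o(1)$ under each law. As $h_L\to\infty$, it suffices to let $L$ grow slowly enough with $n$. $\square$

The Poisson approximation in [16, Theorem 2.1] can also be recovered from (4). We use the following case of a theorem of Arratia et al. [2]. Let $X=\sum_iI_i$ be a finite sum of indicators, and suppose each $I_i$ is independent of the family $(I_l)_{l\notin B_i}$, where $i\in B_i$. Then

$$d_{\mathrm{TV}}\big(X,\operatorname{Pois}(\mathbb EX)\big)\le\sum_i\sum_{l\in B_i}\mathbb EI_i\,\mathbb EI_l+\sum_i\sum_{l\in B_i\setminus\{i\}}\mathbb E[I_iI_l].$$

Take $B_C$ to be the set of $k$-cycles that share a vertex with $C$. The second sum is bounded by (4), and the first by the $j=0$ term of (4). So, under the hypotheses of Theorem 2.1, the total variation distance between $X_k$ and $\operatorname{Pois}\big((\alpha^k+\beta^k)/(2k)\big)$ tends to $0$.

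Our argument says nothing about $\beta^2<\alpha$, where the picture depends on $d$. The Kesten-Stigum threshold is the threshold for weak recovery of the spins when $d\le4$ [8], but not when $d\ge7$ and the average degree is large [7].

## 5 Conclusion

We have given an elementary proof that the sparse two-block HSBM can be distinguished from its Erdős-Rényi counterpart above the Kesten-Stigum threshold, and that its parameters can be estimated there. The proof rests on one fact: a loose cycle has fewer vertices per hyperedge than any nonempty proper part of it. This fact produces the signal $\beta^k$ in the mean of the cycle count, and it makes overlapping cycles negligible in the variance. As in [16], the results concern testing and estimation, and do not produce a partition of the vertices.

## References

[1] M. C. Angelini, F. Caltagirone, F. Krzakala and L. Zdeborová. Spectral detection on sparse hypergraphs. *Allerton Conference*, 2015.

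[2] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen-Stein method. *Annals of Probability* 17, 1989.

[3] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E* 84, 2011.

[4] M. Fernandez V, L. Stephan and Y. Zhu. Achieving the Kesten-Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907, 2026.

[5] C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. *Physica* 57, 1972.

[6] D. Ghoshdastidar and A. Dukkipati. Consistency of spectral partitioning of uniform hypergraphs under planted partition model. *NIPS*, 2014.

[7] Y. Gu and A. Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. *COLT*, 2024. arXiv:2402.06856.

[8] Y. Gu and Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. *COLT*, 2023. arXiv:2303.14689.

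[9] P. W. Holland, K. B. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks* 5, 1983.

[10] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[11] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162, 2015. Section numbers refer to arXiv:1202.1499.

[12] E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

[13] S. Pal and Y. Zhu. Community detection in the sparse hypergraph stochastic block model. *Random Structures & Algorithms* 59, 2021. arXiv:1904.05981.

[14] L. Stephan and Y. Zhu. Sparse random hypergraphs: non-backtracking spectra and community detection. *FOCS*, 2022. arXiv:2203.07346.

[15] M. Yuan, R. Liu, Y. Feng and Z. Shang. Testing community structure for hypergraphs. *Annals of Statistics* 50, 2022. arXiv:1810.04617.

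[16] E. Zhang, D. Suter, G. Truong and S. Z. Gilani. Sparse hypergraph community detection thresholds in stochastic block model. *NeurIPS*, 2022.
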